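# On the Optimal Size of Backdoor Tracking Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A collaborative learning system can resist backdoors by training several models on different subsets of its users. Qiao et al. (2021) cast the choice of subsets as a coding problem. For $k$ attackers and at least $r>1$ users per model, they proved that $\binom{k+r}{k}$ models are optimal when there are exactly $n=k+r$ users. We extend this theorem to larger $n$ for their strongest class of codes, which detect the attack, correct it, and identify the attackers.

Let $\varepsilon=1-r/n$. For every $k$, every $\varepsilon\le1/2$ and all large $n$, we show that the optimal number of models is
$$\Theta\!\left(\varepsilon^{-k}\,\frac{\ln n}{\ln(1/\varepsilon)}\right).$$
The implied constants are absolute, and they tend to $1$ as $\varepsilon\to0$, uniformly in $k$. This improves the random coding bound by a factor of order $k\ln(1/\varepsilon)$. For fixed $k$, we also find the exact leading term when $n-r$ is a constant or a fixed power of $n$.

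## 1 Introduction

A model trained on data from many users inherits the behavior that any of them plants in it. Subset aggregation limits this risk by training an ensemble in which each model sees only some of the users (Levine and Feizi 2021; Jia, Cao, and Gong 2021). Accuracy calls for large subsets, while robustness requires that some models avoid all the attackers.

Qiao et al. (2021) describe this tradeoff by a binary matrix and define three increasingly strong classes of codes, for detection, correction, and tracking. Their main theorem gives the optimal code for the smallest possible population, $n=k+r$. That code has $\binom{k+r}{k}$ rows when $r>1$. It also tracks the attackers, as we note in Section 4.

For larger $n$, detection codes are essentially covering designs, and correction costs at most one more row. Tracking is less well understood. Qiao et al. obtain it by appending a separable matrix whose rows are assumed to have weight at least $r$. The cost of that assumption is left open. The familiar $O(k^2\log n)$ constructions have sparse rows and do not apply.

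Put $\varepsilon=1-r/n\le1/2$ and $L=\ln n/\ln(1/\varepsilon)$. Entropy shows that $\Omega(\varepsilon^{-k}L)$ rows are needed for large $n$. Random coding gives $O(k\varepsilon^{-k}\ln n)$ rows. When $1/\varepsilon$ is a prime power, concatenation with a finite geometry gives $O(k\varepsilon^{-k}L)$. We know of no better earlier bound. Both arguments lose the factor $k$ by taking a union bound over all sets of attackers.

In this work, we remove that factor and show that the entropy bound has the right order. Our results on the optimal number of models are as follows.

| Users omitted per model | Attackers | Optimal size |
|---|---|---|
| a constant $b\ge k$ | fixed $k$ | $(2+o(1))\binom nk\big/\big(\binom bk+1\big)$ |
| $\lfloor n^\alpha\rfloor$, with $0<\alpha<1$ | fixed $k$ | $\big(\lceil\frac1{1-\alpha}\rceil+o(1)\big)\,n^{k(1-\alpha)}$ |
| $\varepsilon n$, with $\varepsilon\le\frac12$ and $n$ large | every $k$ | $\Theta(\varepsilon^{-k}L)$, with absolute constants |

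The first line at $b=k$ is the setting of Qiao et al. The last line is our main result, Theorem 6. The idea is to put the users into buckets. Attackers in different buckets are handled by solving a linear system, which needs no union bound over their identities. Attackers who share a bucket can be omitted together, and this saving pays for a cruder treatment of them.

## 2 Problem Formulation

### 2.1 Code Matrices and Blocks

A code is an $m\times n$ binary matrix $H$, where $H_{ij}=1$ means that model $i$ is trained on user $j$. We keep the attack model of Qiao et al. On a triggered input, a model trained on at least one attacker outputs the attack target, and every other model outputs the true label. A $\bar k$-sum is the Boolean sum of a nonempty set of at most $k$ columns.

**Definition 1** (Qiao et al. 2021). The matrix $H$ is a *backdoor tracking code* BTC$(k,r,n)$ if:

1. it has no zero column, every row has at least $r$ ones, and no $\bar k$-sum is $\mathbf 1$;
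2. no two $\bar k$-sums are complementary;
3. different sets of columns give different $\bar k$-sums.

Condition 1 alone defines a detection code. Conditions 1 and 2 define a correction code.

The *block* of a row is the set of users it omits. The *signature* of a set $S$ of users is the set of rows whose blocks contain $S$. It is the zero set of the Boolean sum of $S$.

### 2.2 Objectives and Notation

For $k,r\ge1$ and $n\ge k+r$, let $T(k,r,n)$ be the least number of rows of a BTC$(k,r,n)$. We write
$$b=n-r,\qquad \varepsilon=\frac bn,\qquad L=\frac{\ln n}{\ln(1/\varepsilon)}.$$
Every block must have size at most $b$.

A block *separates* the pair $(S,x)$ if it contains $S$ but not $x$. A family of blocks is *disjunct* if every pair with $|S|=k$ and $x\notin S$ is separated by some block. Deleting users preserves this property, so a construction may use dummy users.

**Lemma 2.** Suppose that $m$ blocks of size at most $b$ give distinct nonempty signatures to all nonempty sets of at most $k$ users. Then $T(k,r,n)\le m+1$. The hypothesis on signatures holds for every disjunct family.

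*Proof.* Add a row of ones. Now no column is zero, and all $\bar k$-sums agree in this row, so no two are complementary. The other conditions follow from the hypothesis.

If $|S|\le k$ and $x\notin S$, then $S$ extends to a $k$-set avoiding $x$. In a disjunct family, $S$ therefore lies in some block and equals the intersection of the blocks containing it. ∎

## 3 A Toy Example: Tracking Two Attackers

Let $p$ be a large prime and let the users be the points $(z,w)\in\mathbb F_p^2$. Each model may omit $b=p$ users. Call $z$ the bucket of $(z,w)$. As blocks, take the $2p^2$ graphs
$$w=f(z)\qquad\text{and}\qquad w=z^2+f(z),\qquad \deg f\le1.$$

Two attackers in different buckets lie on one line and on one parabola. These curves have no third common point, so they identify the attackers.

Two attackers in the same bucket lie on none of the curves. For them, we add an ordinary disjunct family inside each bucket. A bucket has only $p$ users, so the size limit holds automatically, and $O(\log p)$ random blocks per bucket suffice.

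The total is $2p^2+O(p\log p)$, which is asymptotically optimal by Lemma 3 below. The degenerate attacks change only the lower-order term.

## 4 Tracking Multiple Attackers

We begin with two standard counting bounds. Full proofs of the theorems that follow are in the last section.

**Lemma 3.** For all $k,r\ge1$ and $n\ge k+r$,
$$T(k,r,n)\ge\frac{2\binom nk}{\binom bk+1},\tag{1}$$
$$T(k,r,n)\ge\varepsilon^{-k}\,\frac{\ln(n/k)}{\ln(1/\varepsilon)+1/k}.\tag{2}$$

*Proof.* Consider a code with $m$ rows. Every $k$-set lies in a block. At most $m$ of them lie in exactly one block, because signatures are distinct. Hence $m\binom bk\ge2\binom nk-m$, which is (1).

The signature of a uniformly random $k$-set has entropy $\ln\binom nk\ge k\ln(n/k)$. Each row belongs to the signature with some probability $p\le\varepsilon^k$, and so contributes entropy at most $p\ln(e/p)$. This function increases on $[0,1]$. Subadditivity gives
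$$k\ln(n/k)\le m\varepsilon^k\big(1+k\ln(1/\varepsilon)\big),$$
which is (2). ∎

### 4.1 Near-Minimal Tracking Codes

When $n=k+r$ and $r>1$, the blocks of the optimal correction code of Qiao et al. are all the $k$-sets. This family is disjunct. Thus $T(k,r,k+r)=\binom{k+r}{k}$, and (1) holds with equality. The equality persists asymptotically after any fixed number of users is added.

**Theorem 4.** For fixed $b\ge k\ge1$ and $n\to\infty$,
$$T(k,n-b,n)=(2+o(1))\frac{\binom nk}{\binom bk+1}.$$

*Sketch of proof.* Each block is given one private $k$-set. Almost every other $k$-set is made the intersection of two blocks. A nearly perfect hypergraph matching achieves both. ∎

### 4.2 General Tracking Codes

When $b$ grows, the cost becomes a step function of $L$.

**Theorem 5.** Fix $k$, and let $b\to\infty$ and $\varepsilon\to0$. Then
$$(1-o(1))\,L\,\varepsilon^{-k}\le T(k,n-b,n)\le(1+o(1))\,\lceil L\rceil\,\varepsilon^{-k}.$$
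The upper bound is asymptotically exact if $L\to\infty$ or $n\varepsilon^{\lceil L\rceil-1}\to\infty$. In particular, for fixed $0<\alpha<1$,
$$T(k,n-\lfloor n^\alpha\rfloor,n)=\Big(\Big\lceil\frac1{1-\alpha}\Big\rceil+o(1)\Big)n^{k(1-\alpha)}.$$

*Sketch of proof.* Describe a user by a bucket and $\lceil L\rceil-1$ field elements. One family of polynomial graphs reveals each field element, and one more reveals the buckets. Attacks that occupy fewer than $k$ buckets get separate codes of negligible total size. ∎

### 4.3 Any Number of Attackers

The next theorem allows a constant utilization ratio, and its constant does not depend on $k$.

**Theorem 6.** There is an absolute constant $C$ such that, whenever $k\ge1$, $\varepsilon\le1/2$ and $n\ge16k^4\varepsilon^{-3}$,
$$T(k,r,n)\le\varepsilon^{-k}\left[\Big(1+\frac{C}{\ln(1/\varepsilon)}\Big)L+Ck\ln^2(k/\varepsilon)\right].$$

*Sketch of proof.* Use $O(k^2\varepsilon^{-2})$ buckets, and replace the polynomials by random linear equations. Solvability depends only on which buckets are attacked, so that union bound does not involve $n$. An attack on $k-c$ buckets gains a factor $\varepsilon^c$ and loses a factor polynomial in $c$. The sum over $c\ge1$ is $O(\varepsilon)$. ∎

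Together with (2), this has the following consequences.

- If also $L\ge k\ln^2(k/\varepsilon)$, then $T(k,r,n)=\Theta(\varepsilon^{-k}L)$ with absolute constants.
- As $n\to\infty$, the ratio of the upper bound to the lower bound is $1+O(1/\ln(1/\varepsilon))$, uniformly in $k$.

Below half utilization, the same method reduces the factor $k$ of random coding to $\sqrt k$.

**Theorem 7.** There is an absolute constant $C$ such that, for every $k\ge1$ and every fixed $1/2<\varepsilon<1$,
$$\limsup_{n\to\infty}\frac{T(k,n-\lfloor\varepsilon n\rfloor,n)}{\ln n}\le\frac{C\sqrt k}{(1-\varepsilon)^5}\,\varepsilon^{-k}.$$

*Sketch of proof.* Apply the linear equations to only some of the buckets and omit the rest entirely. The number of equations must match the number of unknowns, which costs a factor $O(\sqrt k)$. ∎

## 5 Decoding Algorithm

The codes of Theorems 5–7 are disjunct, so the usual group testing decoder applies. Given the predictions of the models:

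1. If all models agree, return their label and report no attack.
2. Otherwise, the model trained on all users shows the attack target. The models that disagree with it are clean and show the true label.
3. Report as attackers the users who appear in no clean model.

The proof of Lemma 2 shows that the last step returns exactly the attackers. The running time is $O(mn)$. This guarantee is for the noiseless model of Section 2.

## 6 Related Works

### 6.1 Backdoor Codes and Covering Designs

The framework, the case $n=k+r$, and the extra row of ones in Lemma 2 are due to Qiao et al. (2021). The blocks of a detection code form a covering design, and their complements form a Turán system. Rödl (1985) found the asymptotic size of coverings for fixed $b$ and $k$. For algebraic coverings, see Gordon, Kuperberg, and Patashnik (1995) and Kuzjurin (2000). For recent bounds on Turán systems, see Pikhurko (2024) and Woo (2026). These works do not require distinct signatures.

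### 6.2 Group Testing and Coding Theory

Disjunct and separable matrices, and the concatenation used in Lemma 8, go back to Kautz and Singleton (1964). Random coding with a weight constraint is analyzed by D'yachkov, Rykov, and Rashad (1989). Du and Hwang (2000) cover the entropy bound and the decoder. Sparse group testing bounds the row weight from above (Inan, Kairouz, and Özgür 2020), whereas our constraint bounds it from below.

For $k=1$, complementing the matrix essentially gives a separating system with bounded set size, studied by Katona (1966) and Wegener (1979). Our contribution concerns $k\ge2$.

Graphs of polynomials are the classical orthogonal arrays of Bush (1952). Arrays expanded from linearly independent vectors appear in Sherwood, Martirosyan, and Colbourn (2006). Dietzfelbinger and Pagh (2008) represent sets by solutions of random linear systems. We borrow these tools. To our knowledge, the new step is to combine them with a fixed partition into buckets and a separate, cheaper code for each number of collisions.

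## 7 Conclusion

We extended the optimality theorem of Qiao et al. from $n=k+r$ to large populations for tracking codes. When each model uses at least half of the users, the entropy bound is tight up to an absolute constant for every $k$ and all large $n$.

Three gaps remain. Theorem 6 has an additive term that dominates when $n$ is small compared with $k$. Theorem 5 leaves the leading constant open just above integer values of $L$. For fixed utilization below one half, our bounds differ by a factor of order $\sqrt k$.

## Proofs and Derivations

### Near-Minimal Tracking Codes

We use two published theorems.

**Packing theorem** (Rödl 1985). For fixed $b\ge t$, there are $(1-o(1))\binom nt/\binom bt$ subsets of $[n]$ of size $b$ such that no $t$-set lies in two of them.

**Matching theorem** (Kahn 1996). For every integer $\beta\ge2$ and every $a>0$, there is a $\delta>0$ with the following property. Suppose a $\beta$-uniform hypergraph has a fractional matching of total weight $W$, in which the edges through any two given vertices have total weight at most $\delta$. Then it has a matching of size at least $(1-a)W$.

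*Proof of Theorem 4.* The lower bound is (1). For $b=k$, take all $k$-sets as blocks. Now let $b>k$, and put $\beta=\binom bk\ge2$ and $\theta=2/(\beta+1)$.

Apply the packing theorem with $t=k+1$, and call the resulting sets *candidates*. Two candidates share at most $k$ users. Every $k$-set lies in at most $D=(n-k)/(b-k)$ candidates, and the average is $(1-o(1))D$. So all but $o(n^k)$ of the $k$-sets lie in $(1-o(1))D$ candidates.

Declare each $k$-set *private* independently with probability $\theta$, and *shared* otherwise. Define a $\beta$-uniform hypergraph $\mathcal G$ with one vertex for each private set and two vertices for each shared set. Every candidate with exactly one private $k$-subset gives $2^{\beta-1}$ edges, obtained by choosing one vertex for each of its $k$-subsets.

Condition on the type of a $k$-set $S$. The candidates through $S$ have no other $k$-subset in common, so they contribute independently to the degree of a vertex representing $S$. The expected contribution of one candidate is
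$$\big(2(1-\theta)\big)^{\beta-1}\ \text{ if $S$ is private},\qquad(\beta-1)\theta\big(2(1-\theta)\big)^{\beta-2}\ \text{ if $S$ is shared}.$$
Since $(\beta-1)\theta=2(1-\theta)$, both equal the same constant $\sigma>0$.

By Chebyshev's and Markov's inequalities, we can fix the types so that $\mathcal G$ has $V=(2-\theta+o(1))\binom nk$ vertices, all but $o(V)$ of which have degree $(1+o(1))\sigma D$. Every degree is at most $2^{\beta-1}D$. Any two vertices lie in at most $2^{\beta-1}$ common edges.

Delete the $o(VD)$ edges that meet exceptional vertices, and give each remaining edge a common weight $(1-o(1))/(\sigma D)$. This yields a fractional matching of total weight $(1-o(1))V/\beta$, with weight $O(1/D)$ on each pair. The matching theorem gives a matching that misses $o(V)$ vertices. Its edges come from distinct candidates, since edges from the same candidate share their private vertex.

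Take these candidates as blocks. Their number is at most
$$V/\beta=(2+o(1))\tbinom nk/(\beta+1).$$
Also take as blocks all sets of size less than $k$, and all $k$-sets that have an unmatched vertex. This adds $o(n^k)$ blocks.

Let $|S|\le k$, and let $I$ be the intersection of the blocks containing $S$. There are three cases.

- If $S$ was added as a block, then $I=S$.
- If $S$ is shared and both its vertices are matched, then $S$ lies in two chosen candidates, so again $I=S$.
- Otherwise $S$ is private and matched. Then $I$ is a single candidate, of size $b>k$, and $S$ is its only private $k$-subset.

So the signature of $S$ is nonempty and determines $S$. Lemma 2 completes the proof. ∎

### General Tracking Codes

We first record a crude bound, obtained by concatenation with the minimal code.

**Lemma 8.** For $n>b\ge k$, there is a disjunct family of at most $(k+2)L(3en/b)^k$ blocks of size at most $b$.

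*Proof.* Put $h=\lfloor b/k\rfloor\ge b/(2k)$. Order the users at random and cut the list into $R=\lceil n/h\rceil$ parts of size at most $h$. Then $k<R\le3kn/b$. Take all unions of $k$ parts as blocks. There are $\binom Rk\le(3en/b)^k$ of them.

A pair $(S,x)$ is separated unless $x$ shares a part with a member of $S$. This has probability at most $kh/n\le b/n$. After $J=\lfloor(k+1)L\rfloor+1$ independent repetitions, the expected number of unseparated pairs is at most $n^{k+1}(b/n)^J<1$. Finally, $J\le(k+2)L$ because $L\ge1$. ∎

*Proof of Theorem 5.* Put $Q=n/b$, $\ell=\lceil L\rceil\ge2$, and $N_0=\lfloor\sqrt{\min(b,Q)}\rfloor\to\infty$. By the prime number theorem, there is a prime $p$ with
$$Q/(1-1/N_0)\le p=(1+o(1))Q.$$
Set
$$h=\min\{p^{\ell-2},\lfloor b/N_0\rfloor\},\qquad N=\lfloor b/h\rfloor.$$
Then $N\ge N_0$ and $b(1-1/N_0)\le Nh\le b$. In particular, $Nhp\ge n$.

We also have $N\le p$. If $h=p^{\ell-2}$, this follows from $b=Q^{L-1}\le p^{\ell-1}$. Otherwise $N\le2N_0\le p$.

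Choose $X\subseteq\mathbb F_p$ of size $N$. Let $W\subseteq\mathbb F_p^{\ell-1}$ be a union of $h$ cosets of the line spanned by $(1,\dots,1)$. Each coordinate takes each value exactly $h$ times on $W$. Including dummies, the users are the pairs $(z,w)\in X\times W$, and $z$ is the bucket.

For every polynomial $f$ of degree less than $k$, take the blocks
$$B_{j,f}=\{(z,w):w_j=f(z)\}\quad(1\le j<\ell),$$
$$B_{0,f}=\{(z,w):w_1=z^k+f(z)\}.$$
These are $\ell p^k$ blocks, each of size $Nh\le b$. Consider a pair $(S,x)$.

*Case 1: $S$ occupies $k$ buckets.* By interpolation, for each $0\le j<\ell$ some block $B_{j,f_j}$ contains $S$. Suppose $(z,w)$ lies in all of these blocks. Then $z$ is a root of $z^k+f_0(z)-f_1(z)$. This monic polynomial of degree $k$ vanishes on the $k$ buckets of $S$, so $z$ is one of them. The equations $w_j=f_j(z)$ now show that $(z,w)$ is the member of $S$ in that bucket. Hence one of the blocks separates $(S,x)$.

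*Case 2: $S$ occupies fewer than $k$ buckets.* For each $(k-1)$-set $X'\subseteq X$, pad $X'\times W$ to $n'=4khp$ users, apply Lemma 8, and delete the padding. Choose $X'$ with $S\subseteq X'\times W$. If $x\in X'\times W$, the corresponding family separates $(S,x)$ by disjunctness. If not, any of its blocks containing $S$ does so.

It remains to count these blocks. Since $Nh\le b\le2Nh$,
$$2\le\frac{2kp}N\le\frac{n'}b\le\frac{4kp}N.$$
In particular, $\ln Q\le\ln(n'/b)+\ln N$, and therefore
$$\frac{\ln n'}{\ln(n'/b)}=1+\frac{(L-1)\ln Q}{\ln(n'/b)}\le L(1+\log_2N).$$
So Case 2 uses at most
$$N^{k-1}(k+2)L(1+\log_2N)\Big(\frac{12ekp}{N}\Big)^k=o(Lp^k)$$
blocks. Lemma 2 gives $T\le(1+o(1))\ell Q^k$.

The lower bound $(1-o(1))LQ^k$ follows from (2), and it matches the upper bound when $L\to\infty$. By passing to subsequences, it remains to treat the case where $\ell$ is constant and $n/Q^{\ell-1}\to\infty$.

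An optimal code then has $m=O(Q^k)$ rows. Since signatures are distinct, at most $(m+1)^{\ell-1}=o(n^k)$ of the $k$-sets lie in fewer than $\ell$ blocks. Thus
$$m\tbinom bk\ge(\ell-o(1))\tbinom nk,$$
which gives $m\ge(\ell-o(1))Q^k$.

Finally, for $b=\lfloor n^\alpha\rfloor$ we have $L\le1/(1-\alpha)$ and $L\to1/(1-\alpha)$. Eventually $\ell=\lceil1/(1-\alpha)\rceil$. Since $(\ell-1)(1-\alpha)<1$, the preceding case applies. ∎

### Any Number of Attackers

*Proof of Theorem 6.* All implied constants in this proof are absolute. Let $q$ be the largest power of $2$ with $q\le1/\varepsilon$, so that $q\ge2$ and $1/2<\varepsilon q\le1$. Put
$$N=4k^2q^2,\qquad M=\lceil n/N\rceil,\qquad s=\lfloor b/M\rfloor,\qquad\tau=k\ln(4N).$$
Including dummies, the users are the pairs $(z,y)\in[N]\times Y$, where $|Y|=M$ and $z$ is the bucket.

We have $\varepsilon N(1-N/n)\le b/M\le\varepsilon N$, and $\varepsilon N^2\le16k^4q^3\le n$. Hence
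$$\varepsilon N-2\le s\le\varepsilon N\le N/q.$$
Also $\varepsilon N>2k^2q$. For $1\le d\le k$, it follows that
$$\prod_{i=0}^{d-1}\frac{s-i}{N-i}\ge\varepsilon^d\Big(1-\frac{k+1}{\varepsilon N}\Big)^k\ge\varepsilon^d\Big(1-\frac1q\Big).\tag{3}$$

**Layers.** A *layer of dimension $d$* consists of three independent choices.

- A uniformly random injection of $[s]\times\mathbb F_q$ into the buckets. A bucket $z$ in its image is *placed*, and its preimage $(g(z),\lambda(z))$ gives its *group* and *label*.
- Independent uniform vectors $v_1,\dots,v_s\in\mathbb F_q^d$.
- Functions $u_1,\dots,u_s:Y\to\mathbb F_q$, specified below.

The layer has one block for each $a\in\mathbb F_q^d$:
$$B_a=\big\{(z,y):\ z\text{ is placed and }\langle a,v_{g(z)}\rangle=\lambda(z)+u_{g(z)}(y)\big\}.$$
For each group and each $y$, exactly one label satisfies the equation. So $|B_a|=sM\le b$ for every outcome of the choices.

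The layer *fits* a set $Z$ of $d$ buckets if they are placed in distinct groups whose vectors form a basis of $\mathbb F_q^d$. The probability of such a placement is $q^d$ times the product in (3). The probability of a basis is $\prod_{i=1}^d(1-q^{-i})\ge(1-1/q)^2$. So the layer fits $Z$ with probability at least
$$p_d=(\varepsilon q)^d/\kappa,\qquad\text{where }\kappa=(1-1/q)^{-3}\le8.\tag{4}$$
Note that $q^d/p_d=\kappa\varepsilon^{-d}$ and $q^d\le\varepsilon^{-d}$.

We use the following observation.

**(∗)** Let $Z$ be the set of buckets of $S$, and let $x=(z_0,y_0)$ with $z_0\in Z$. Suppose the layer fits $Z$. Suppose also that, for each $z\in Z$, the function $u_{g(z)}$ takes a single value $\omega_z$ on $\{y:(z,y)\in S\}$, and that $u_{g(z_0)}(y_0)\ne\omega_{z_0}$. Then some block of the layer separates $(S,x)$.

Indeed, the equations $\langle a,v_{g(z)}\rangle=\lambda(z)+\omega_z$ for $z\in Z$ have a solution $a$. The block $B_a$ contains $S$ and not $x$.

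We now build separate families for three kinds of pairs $(S,x)$. Throughout, $Z$ is the set of buckets of $S$ and $x=(z_0,y_0)$.

**Case 1: $z_0\notin Z$.** Extend $Z$ to $k$ buckets avoiding $z_0$. Take as a block the union of $s$ random buckets. By (3), it contains these $k$ buckets and avoids $z_0$ with probability at least
$$\frac{\varepsilon^k}2\cdot\frac{N-s}{N-k}\ge\frac{\varepsilon^k}4.$$
There are at most $N^{k+1}$ choices of the buckets involved. By the union bound, $O(\varepsilon^{-k}\tau)$ blocks suffice.

**Case 2: $z_0\in Z$ and $|Z|=k$.** Identify $Y$ with a subset of $\mathbb F_q^D$, where $D=\lceil\log_qM\rceil$. Put
$$K=D+\lceil\tau/\ln q\rceil,\qquad\mu=K+\sqrt{2K\tau}+2\tau.$$
Take $\lceil\mu/p_k\rceil$ independent layers of dimension $k$. In each layer, let all the $u_g$ equal one uniformly random linear functional on $\mathbb F_q^D$.

Fix $Z$. The number of layers that fit $Z$ is binomial with mean at least $\mu$. By Chernoff's inequality, it is less than $K$ with probability at most
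$$\exp\!\big(-(\mu-K)^2/(2\mu)\big)\le e^{-\tau}.$$
The functionals are independent of which layers fit. Any $K$ of them have a common nonzero kernel vector with probability at most $q^{D-K}\le e^{-\tau}$.

Since $2N^ke^{-\tau}<1$, we can fix the layers so that, for every $Z$, the functionals of the layers fitting $Z$ have trivial common kernel.

Let $(z_0,y_1)$ be the member of $S$ in bucket $z_0$. Some layer fitting $Z$ has a functional that is nonzero on $y_0-y_1$. Each bucket of $Z$ holds only one member of $S$, so (∗) applies.

This case uses at most $\varepsilon^{-k}(\kappa\mu+1)$ blocks.

**Case 3: $z_0\in Z$ and $|Z|=k-c$, where $1\le c<k$.** Call a bucket *crowded* if it holds at least two members of $S$. There are at most $c$ crowded buckets, and no bucket holds more than $c+1$ members.

Use layers of dimension $d=k-c$. In each layer, choose $u:Y\to\{0,1\}$ with independent values, each equal to $1$ with probability $1/(c+2)$. Declare each group *active* independently with probability $1/(c+1)$. Set $u_g=u$ for active groups and $u_g=0$ for the others.

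By (∗), a layer separates $(S,x)$ if all of the following hold:

- it fits $Z$;
- the group of $z_0$ is active, and the groups of all crowded buckets other than $z_0$ are inactive;
- $u(y_0)=1$, and $u(y)=0$ whenever $(z_0,y)\in S$.

This event has probability at least
$$p_d\cdot\frac1{c+1}\Big(1-\frac1{c+1}\Big)^c\cdot\frac1{c+2}\Big(1-\frac1{c+2}\Big)^{c+1}\ge\frac{p_d}{e^2(c+1)(c+2)}.$$

The event depends on $(S,x)$ only through $Z$, the set of crowded buckets, the user $x$, and the members of $S$ in bucket $z_0$. There are at most
$$N^k\cdot2^k\cdot kM\cdot M^{c+1}\le e^\tau M^{c+2}$$
such descriptions. By the union bound, it suffices to take
$$\Big\lfloor\frac{e^2(c+1)(c+2)}{p_d}\big(\tau+(c+2)\ln M\big)\Big\rfloor+1\tag{5}$$
layers.

Each layer has $q^d$ blocks. Since $\varepsilon\le1/2$, the number of blocks over all $c$ is
$$O\Big(\varepsilon^{-k}(\tau+\ln n)\sum_{c\ge1}\varepsilon^c(c+2)^3\Big)=O\big(\varepsilon^{1-k}(\tau+\ln n)\big).$$

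**Total size.** The three families together are disjunct. Put $\Lambda=\ln(1/\varepsilon)\ge\ln2$. From $\ln q\le\Lambda<\ln q+\ln2$, we get
$$K\le\big(1+O(1/\Lambda)\big)L+O(\tau).$$
The arithmetic–geometric mean inequality gives
$$\mu\le(1+1/\Lambda)K+(2+\Lambda/2)\tau.$$
Moreover, $\kappa=1+O(\varepsilon)=1+O(1/\Lambda)$. Since $\varepsilon\Lambda^2\le1$, we also have $\varepsilon\ln n\le L/\Lambda$.

Adding the three cases and the extra row of Lemma 2, we obtain
$$T(k,r,n)\le\varepsilon^{-k}\Big[\big(1+O(1/\Lambda)\big)L+O(\tau\Lambda)\Big].$$
Finally, $\tau\le6k\ln(k/\varepsilon)$ and $\Lambda\le\ln(k/\varepsilon)$, which proves the theorem. ∎

*Proof of Theorem 7.* Put $\rho=1-\varepsilon<1/2$. Let $N$ be large in terms of $k$ and $\varepsilon$, and set $s=\lfloor\rho N\rfloor+1$. We may assume $2s\le N$ and $N-s\ge k$. Use $N$ buckets of size $M=\lceil n/N\rceil$. Since $N-s<\varepsilon N$, we have $(N-s)M\le\lfloor\varepsilon n\rfloor$ for large $n$.

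Keep the notation $Z$, $z_0$ and $\tau$ of the previous proof. The $\binom Nk$ unions of $k$ buckets separate all pairs with $z_0\notin Z$.

For the other pairs, use layers with $q=2$, and add all $N-2s$ unplaced buckets to every block. Each block then has size $(N-s)M$.

Say that a layer of dimension $t$ fits $(Z,z_0)$ if exactly $t$ buckets of $Z$ are placed, $z_0$ is among them, and they lie in distinct groups whose vectors form a basis. Observation (∗) still holds with its conditions imposed only on the placed buckets, because unplaced buckets lie in every block.

Let $|Z|=d$. As $N\to\infty$, the probability of the required placement tends to
$$\binom{d-1}{t-1}(2\rho)^t(1-2\rho)^{d-t}=2^t\rho\,\varepsilon^{d-1}\Pr\big[\mathrm{Bin}(d-1,\rho/\varepsilon)=t-1\big].$$
Choose $t=t(d)$ so that $t-1$ is a mode of this binomial distribution. Its variance is at most $k/4$. By Chebyshev's inequality, at least $3/4$ of its mass lies on at most $3\sqrt k$ integers, so the mode has probability at least $1/(4\sqrt k)$.

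The basis condition has probability at least $1/4$. We may therefore fix $N$ so that, for every $d\le k$, a layer of dimension $t(d)$ fits with probability at least
$$p_d=\frac{2^{t(d)}\rho\,\varepsilon^d}{32\sqrt k}.$$

Now apply the argument of Case 3 for every $0\le c<k$, with $d=k-c$ and this value of $p_d$. Unplaced crowded buckets impose no condition. For $c=0$, all groups are active and no bucket is crowded, so the same probability bound holds. The number of layers in (5) again suffices, and each layer has $2^{t(d)}$ blocks. By Lemma 2,
$$T(k,n-\lfloor\varepsilon n\rfloor,n)\le\frac{32e^2\sqrt k}{\rho}\,\varepsilon^{-k}\ln n\sum_{c\ge0}\varepsilon^c(c+1)(c+2)^2+O_{k,\varepsilon}(1).$$
The sum is at most $\sum_{c\ge0}\varepsilon^c(c+1)(c+2)(c+3)=6\rho^{-4}$, which proves the theorem. ∎
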